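# Optimal Polyhedral Lifting for Wide Random Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-neuron approximations make neural network verifiers more precise, at the price of additional constraints. Li and Hao proposed to obtain them by lifting single-neuron approximations. This raises the question of how much precision any lifting of moderate size can deliver.

We answer it, with the sharp leading constant, for wide random layers. Consider $n=\lfloor d^\alpha\rfloor$ neurons with Gaussian weights and a Lipschitz activation $F$, where $\alpha>1$ is not an integer and inputs range over the Euclidean unit ball of $\mathbb R^d$. We measure an approximation by the average bound that it certifies for a random $\pm1$ output layer. With high probability as $d\to\infty$, the best value over *all* polyhedral approximations with polynomially many inequalities, auxiliary variables allowed, is $(\mathrm{err}_{\lfloor\alpha\rfloor}(F)+o(1))\,n$. Here $\mathrm{err}_k(F)$ is a single-neuron quantity: the Gaussian $L^1$ distance from $F$ to the polynomials of degree $k$, maximized over the input radius. Lifting the best single-neuron polynomials attains this optimum with $O(n)$ inequalities.

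A semidefinite lifting reaches degree $2\lfloor\alpha\rfloor$. For *ReLU* and $1<\alpha<2$, it more than halves the best polyhedral bound. Our lower bound therefore has to distinguish linear from semidefinite programs. It does so by decomposing nonnegative multipliers into high even powers, on which a Wick-ordered substitution is almost positive.

**Key Words and Phrases:** Convex Approximation Lifting, Neural Network Verification, Extended Formulations, Wick Ordering

## 1 Introduction

A convex verifier for deep neural networks (DNNs) is only as precise as the sets that replace the activation functions. Single-neuron approximations treat each activation separately. Multi-neuron approximations, such as k-ReLU [27], PRIMA [19] and WraLU [16], add constraints that couple several neurons. Li and Hao [15] connected the two families through the *Convex Approximation Lifting* (CAL) problem, which asks for a multi-neuron approximation built from single-neuron ones. Their *Support Triangle Machine* (STM) solves it by adding linear constraints one output coordinate at a time.

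**Motivation.** Solutions of CAL range from the cheap Cartesian product to the exact convex hull, and STM is evaluated experimentally between these extremes. Two questions remain. How precise can a solution of moderate size be? And is anything lost by building it from single-neuron approximations? An answer requires a lower bound against every polyhedron of a given size, however it was designed.

**This Work.** We answer both questions for a Gaussian layer with $d^\alpha$ neurons, for non-integer $\alpha>1$, on a Euclidean input ball. Precision is the average certified bound over random output signs. In this setting, *the best polyhedral multi-neuron approximation of polynomial size is, to leading order, a lifted single-neuron approximation*.

The optimal lifting approximates the activation by a polynomial of degree $\lfloor\alpha\rfloor$, chosen to minimize the Gaussian-weighted area between the two graphs. All neurons then share one error budget. No polynomial number of further inequalities improves the leading constant.

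The lower bound is the main difficulty. Semidefinite programs can exploit polynomials of twice the degree, so recent methods that bound linear and semidefinite formulations together [11, 24] cannot give the sharp result. We instead use the fact that the multipliers of a linear program are nonnegative scalars, and hence have roots of every order. A substitution that is approximately multiplicative preserves the sign of an $m$-th power up to an error that can be made smaller than any given inverse polynomial by increasing $m$.

**Main Contributions.** In the setting above:

- We construct a polyhedral lifting with $O(n)$ inequalities for every Lipschitz activation.
- We prove unconditionally that it is asymptotically optimal among polyhedral liftings of polynomial size.
- We give a semidefinite lifting that beats all of these for *ReLU* when $1<\alpha<2$.

**Paper Outline.** Sect. 2 states the results. Sect. 3 constructs the liftings, and Sect. 4 proves the lower bound. Sect. 5 evaluates the bounds in concrete cases. Sect. 6 discusses earlier work and Sect. 7 concludes.

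**Notations.**

- $|\cdot|$ is the Euclidean norm of a vector or tensor, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_p$ is the $L^p$ norm. For a multi-index, $|k|$ is its sum. We write $x_-=\max(-x,0)$, and $g$ denotes a standard Gaussian.
- Limits are taken as $d\to\infty$, and *w.h.p.* means with probability tending to one. A quantity is *negligible* if it is $O(d^{-C})$ for every fixed $C$.
- A function $\lambda$ on $\{\pm1\}^n$ is identified with its multilinear extension. Its part of degree at most $D$ is $\lambda^{\le D}$, and $T_\rho\lambda(w)=\lambda(\rho w)$ is the noise operator.

## 2 Optimal Approximation Lifting

This section defines cost and precision, states the results, and lists the tools that we cite.

### 2.1 Problem Formulation

Fix a Lipschitz function $F:\mathbb R\to\mathbb R$ and a non-integer $\alpha>1$. Put
$$n=\lfloor d^\alpha\rfloor,\qquad t=\lfloor\alpha\rfloor,\qquad \ell=t+1 .$$
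Let $A$ have independent standard Gaussian rows $a_1,\dots,a_n\in\mathbb R^d$, and let $X=\{A\zeta:|\zeta|\le1\}$. We apply $F$ to vectors coordinatewise.

**Definition 2.1 (Size and Width).** A *lifting* is a convex set $\mathcal M\subset\mathbb R^{2n}$ containing $(x,F(x))$ for all $x\in X$. It is *polyhedral of size $r$* if it is an affine image of a polyhedron defined by $r$ inequalities and any number of equations. Its *width* is
$$\mathrm{wid}(\mathcal M)=\mathbb E_w\sup_{(x,y)\in\mathcal M}\langle w,y\rangle,\qquad w\text{ uniform in }\{\pm1\}^n .$$

The supremum is the bound that $\mathcal M$ certifies for the network $\sum_iw_iF(\langle a_i,\zeta\rangle)$. The relevant single-neuron quantity is
$$\mathrm{err}_k(F)=\max_{0\le s\le1}\ \min_{\deg p\le k}\ \mathbb E\,|F(sg)-p(g)| .$$

### 2.2 Main Results

**Theorem 2.2 (Optimal Polyhedral Lifting).** *Fix $F$ and $\alpha$ as above, and fix $\varepsilon,C>0$. W.h.p. over $A$:*

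*(a) some polyhedral lifting of size $O(n)$ has width at most $(\mathrm{err}_t(F)+\varepsilon)n$;*

*(b) every polyhedral lifting of size at most $n^C$ has width at least $(\mathrm{err}_t(F)-\varepsilon)n$.*

**Theorem 2.3 (Semidefinite Lifting).** *Under the same assumptions, w.h.p. some lifting described by $O(n)$ linear inequalities and two semidefinite blocks of order $O(d^t)$ has width at most $(\mathrm{err}_{2t}(F)+\varepsilon)n$.*

### 2.3 Discussion

In Theorem 2.2(b), the lifting may depend arbitrarily on $A$ and $F$, and may take unlimited time to construct. The bound thus applies to STM, PRIMA and WraLU whenever they output polynomially many constraints.

As in CAL, the lifting does not depend on the output weights. Branching and cuts generated for a particular $w$ are outside the model. We measure precision by certified bounds, whereas the geometric experiments of [15] use volume.

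### 2.4 Cited Tools

- **(T1)** [28] Independent positive semidefinite matrices $Y_i$ of order $D$ satisfy $\mathbb E\|\sum Y_i\|\le C\big(\|\sum\mathbb EY_i\|+\log(2D)\,\mathbb E\max_i\|Y_i\|\big)$. Fixed symmetric matrices satisfy $\mathbb E\|\sum w_iY_i\|\le C\sqrt{\log(2D)}\,\|\sum Y_i^2\|^{1/2}$.
- **(T2)** [13] For 1-Lipschitz $\psi$, symmetrization and contraction give $\mathbb E\sup_{|u|=1}|\sum_i\psi(\langle a_i,u\rangle)-n\mathbb E\psi(g)|\le C\sqrt{nd}$. For fixed $q\ge2$, Chevet's inequality and Gaussian concentration give $\sup_{|u|=1}\sum_i|\langle a_i,u\rangle|^q\le C_q(n+d^{q/2})$ w.h.p.
- **(T3)** [2] Some polyhedral set of size $O(D)$ lies between the unit ball of $\mathbb R^D$ and twice that ball.
- **(T4)** [21] A function of degree at most $t$ on a Boolean cube satisfies $\|f\|_2\le3^t\|f\|_1$.
- **(T5)** For $1<p<\infty$ there are $C,c,K>0$ with the following property. For every $f$ on a Boolean cube and $0<\tau\le1$, the $L^p$ distance from $T_{e^{-\tau}}f$ to the polynomials of degree at most $D$ is at most $Ce^{-cD\tau^K}\|f\|_p$. This is the Hahn–Banach dual of the heat smoothing theorem of Mendel and Naor [18]; see [6, Theorem 6].
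- **(T6)** [8] For $1\le p<\infty$, a univariate polynomial satisfies $\|P'(g)\|_p\le C_p\sqrt{\deg P}\,\|P(g)\|_p$.

## 3 Polynomial Lifting

This section proves Theorem 2.2(a) and Theorem 2.3.

### 3.1 The Error Budget

For each $s\in[0,1]$, fix a minimizer $p_s$ in the definition of $\mathrm{err}_k(F)$. Since $\mathbb E|p_s(g)|\le2\,\mathbb E|F(sg)|$, its coefficients are bounded by a constant $C_F$. Define the *error budget*
$$\Theta_k=\sup_{s\in[0,1],\,|u|=1}\ \sum_i\big|F(s\langle a_i,u\rangle)-p_s(\langle a_i,u\rangle)\big| .$$

**Lemma 3.1.** *If $1\le k<2\alpha$, then for every $\varepsilon>0$, w.h.p. $\Theta_k\le(\mathrm{err}_k(F)+\varepsilon)n$.*

*Proof.* By (T2), w.h.p. $\sum_i(1+|\langle a_i,u\rangle|^{2\alpha})=O(n)$ for all unit $u$. Consider $\psi(x)=|F(sx)-p(x)|$, where $s$ and the coefficients of $p$ range over a compact set. Changing these parameters by $\delta$ changes $\psi(x)$ by $O(\delta)(1+|x|^k)$. So it suffices to prove, for each fixed $\psi$, a law of large numbers that is uniform in $u$.

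Clipping the argument of $\psi$ to $[-R,R]$ changes $\psi(x)$ by $O(R^{k-2\alpha})|x|^{2\alpha}$. The clipped function is Lipschitz, so its uniform deviation has mean $O_R(\sqrt{nd})=o(n)$ by (T2). Now let $R$ be a sufficiently large constant. □

With the exact budget, the liftings below are sound for every $A$. We do not claim that $\Theta_k$ is efficiently computable. The explicit budget $(\mathrm{err}_k(F)+\varepsilon)n$ is sound w.h.p.

### 3.2 Polyhedral Lifting

*Proof of Theorem 2.2(a).* Introduce tensors $U_j\in(\mathbb R^d)^{\otimes j}$ and residuals $r_i$, and impose
$$y_i=\sum_{j=0}^t\langle a_i^{\otimes j},U_j\rangle+r_i,\qquad |U_j|\le C_F,\qquad\sum_i|r_i|\le\Theta_t .$$
Relax the Euclidean constraints by (T3). The size is $O(n+d^t)=O(n)$. We may leave $x$ unconstrained, since further valid constraints only reduce the width.

For an input $\zeta=su$ with $|u|=1$, take $U_j$ to be $u^{\otimes j}$ times the $j$-th coefficient of $p_s$. This proves soundness. The width is at most
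$$\Theta_t+2C_F\sum_{j\le t}\mathbb E_w\Big|\sum_iw_ia_i^{\otimes j}\Big|\le\Theta_t+2C_F\sum_{j\le t}\Big(\sum_i|a_i|^{2j}\Big)^{1/2}.$$
W.h.p. the last term is $O(\sqrt{nd^t})=o(n)$. Lemma 3.1 finishes the proof. □

### 3.3 Semidefinite Lifting

*Proof of Theorem 2.3.* Let $H_j(a)=\mathbb E_g(a+\mathrm ig)^{\otimes j}$ be the Hermite tensor, so that $\langle H_j(a),u^{\otimes j}\rangle=\mathrm{He}_j(\langle a,u\rangle)$ for unit $u$. Let $h_i$ concatenate $H_0(a_i),\dots,H_t(a_i)$. Hermite orthogonality gives $\mathbb Eh_ih_i^\top\preceq t!\,I$. Also $\mathbb E\max_i|h_i|^2=O(d^t)$.

The products $\mathrm{He}_j\mathrm{He}_{j'}$ with $j,j'\le t$ span the polynomials of degree at most $2t$. Hence, for $k=2t$, we have $p_s(\langle a_i,u\rangle)=h_i^\top Yh_i$ with a symmetric $Y=Y(s,u)$ of trace norm at most a constant $C'$. The following constraints are therefore sound:
$$y_i=h_i^\top(Y_+-Y_-)h_i+r_i,\quad Y_\pm\succeq0,\quad\operatorname{tr}(Y_++Y_-)\le C',\quad\sum_i|r_i|\le\Theta_{2t}.$$
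Their width is at most $\Theta_{2t}+C'\,\mathbb E_w\|\sum_iw_ih_ih_i^\top\|$. By (T1), $\mathbb E\|\sum_ih_ih_i^\top\|=O(n)$, and then
$$\mathbb E_{A,w}\Big\|\sum_iw_ih_ih_i^\top\Big\|=O\big(\sqrt{nd^t\log d}\big)=o(n).$$
Apply Markov's inequality and Lemma 3.1. □

## 4 Wick Transfer

This section proves Theorem 2.2(b). After an overview, we build each component and then combine them.

### 4.1 Overview of the Proof

Fix a constant $B\ge\ell$ and put $b=\lfloor d/B\rfloor$. Split the first $Bb$ input coordinates into $B$ blocks, also called *colors*. Let $a_{i\beta}$ be block $\beta$ of $a_i$, and let $v_{i\beta}=a_{i\beta}/|a_{i\beta}|$. For a standard Gaussian $z=(z_1,\dots,z_B)\in\mathbb R^{Bb}$, set
$$\xi_i=\big(\langle v_{i\beta},z_\beta\rangle\big)_{\beta\le B}.$$
For fixed $A$, each $\xi_i$ is a standard Gaussian in $\mathbb R^B$.

A *test function* is a smooth $\varphi:\mathbb R^B\to\mathbb R$ such that $\sup|\varphi|<1$, each derivative of $\varphi$ is bounded, and $\varphi$ is orthogonal in Gaussian $L^2$ to every function of at most $t$ coordinates.

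**Theorem 4.1 (Transfer).** *Fix $B$, a test function $\varphi$ and $C_0>0$. W.h.p. over $A$, there is a linear map $\mathcal J$ from functions on $\{\pm1\}^n$ to polynomials in $z$ such that:*

*(i) $\mathbb E_z\,\mathcal J\lambda=\mathbb E_w\lambda$ for every $\lambda$;*

*(ii) $\|\mathcal Jw_i-\varphi(\xi_i)\|_2=o(1)$, uniformly in $i$;*

*(iii) $\mathbb E_z(\mathcal J\lambda)_-\le d^{-C_0}$ whenever $0\le\lambda\le1$.*

We will apply $\mathcal J$ to the Farkas certificates of a lifting. It replaces the random sign $w_i$ by a function correlated with neuron $i$, while almost preserving the nonnegativity of the multipliers.

Sect. 4.2 chooses $\varphi$. Sects. 4.3–4.5 show that Wick ordering almost preserves the sign of high even powers. Sect. 4.6 reduces arbitrary multipliers to such powers.

### 4.2 Test Functions

For $g\in\mathbb R^B$, write $\bar g=B^{-1/2}\sum_\beta g_\beta$.

**Lemma 4.2.** *Let $f:\mathbb R\to\mathbb R$ be in Gaussian $L^2$, with $L^1$ distance $\epsilon_f$ from the polynomials of degree at most $t$. For every $\varepsilon>0$, there are $B$ and a test function $\varphi$ with $\mathbb E\,\varphi(g)f(\bar g)\ge\epsilon_f-\varepsilon$.*

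*Proof.* By duality, some $\varphi_0:\mathbb R\to[-1,1]$ is orthogonal to these polynomials and has $\mathbb E\varphi_0f=\epsilon_f$. Given the magnitudes $|g_\beta|$, view $\varphi_0(\bar g)$ as a function of the $B$ signs. Let $\omega$ be the $L^2$ norm of its part of degree at most $t$.

Fix $0<\rho<1$. Obtain $g'$ by multiplying the coordinates of $g$ by independent signs of mean $\rho$, whose average we call $\rho_B$. Given these signs, $\bar g$ and $\bar g'$ are standard Gaussians with correlation $\rho_B$. The Fourier and Hermite expansions give, respectively,
$$\rho^t\,\mathbb E\omega^2\le\mathbb E\,\varphi_0(\bar g)\varphi_0(\bar g')\le\mathbb E|\rho_B|^{t+1}.$$
The right side tends to $\rho^{t+1}$ as $B\to\infty$. Since $\rho$ is arbitrary, $\mathbb E\omega^2\to0$.

By (T4) and Hahn–Banach, for each choice of magnitudes some function $\psi$ of the signs has $|\psi|\le3^t\omega$ and the same part of degree at most $t$ as $\varphi_0(\bar g)$. Taking the one of least $L^2$ norm makes the choice measurable. Put
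$$\varphi_1=\frac{\varphi_0(\bar g)-\psi}{1+3^t\omega}.$$
Then $|\varphi_1|\le1$, it is orthogonal to all functions of at most $t$ coordinates, and $|\varphi_1-\varphi_0(\bar g)|\le2\cdot3^t\omega$.

Fix $B$ large. Apply a small amount of Ornstein–Uhlenbeck smoothing to $\varphi_1$, and multiply by a constant slightly below one. This preserves the orthogonality, bounds every derivative, and changes $\varphi_1$ arbitrarily little in $L^2$. □

### 4.3 Geometry of the Weights

For $T\subset[B]$, put $v_i^T=\bigotimes_{\beta\in T}v_{i\beta}$ and define $K_Te_i=v_i^T$. For $|T|=|T'|=\ell$ and $\emptyset\ne P\subset T\cap T'$, define the *overlap operator*
$$O=\sum_{i\ne j}\langle v_i^P,v_j^P\rangle\ e_i\big(v_i^{T\setminus P}\big)^\top\otimes v_j^{T'\setminus P}e_j^\top .$$
It applies $K_{T'}$ and then $K_T^\top$, where the two maps share only the tensor factors in $P$, and it omits the terms $i=j$.

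**Lemma 4.3.** *For some $L=(\log d)^{O(1)}$, w.h.p. the following hold for all indices as above:*
$$|\langle v_{i\beta},v_{j\beta}\rangle|\le\frac L{\sqrt d}\ \ (i\ne j),\qquad\|K_T\|\le L\sqrt{1+n/d^{|T|}},\qquad\|O\|\le L\sqrt{n/d^\ell}.$$

*Proof.* By concentration on the sphere, the first bound with $L=\log d$ fails with negligible probability. Since $\mathbb E\,v_i^T(v_i^T)^\top=b^{-|T|}I$, (T1) gives $\mathbb E\|K_T\|^2=O(n/d^{|T|}+\log d)$.

For a uniformly random $S\subset[n]$, we have $O=4\,\mathbb E_SO_S$, where $O_S$ keeps the terms with $i\in S$ and $j\notin S$. Condition on $S$ and on the neurons outside $S$. Then
$$O_S^\top O_S=\sum_{i\in S}Y_i,\qquad Y_i=v_i^{T\setminus P}\big(v_i^{T\setminus P}\big)^\top\otimes D_iGD_i .$$
Here $G$ is the Gram matrix of $(v_j^{T'\setminus P})_{j\notin S}$, and $D_i=\operatorname{diag}(\langle v_i^P,v_j^P\rangle)_{j\notin S}$.

The $Y_i$ are independent. Each has mean $b^{-\ell}I\otimes G'$, where $G'$ is the Gram matrix of $(v_j^{T'})_{j\notin S}$. Moreover $\|Y_i\|\le\|D_i\|^2\|K_{T'\setminus P}\|^2\le n$. By (T1) and the first paragraph,
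$$\mathbb E\|O_S\|^2\le(\log d)^{O(1)}\big(n/d^\ell+d^{-|P|}\big).$$
Since $n\ge d^{\ell-1}$, the first term dominates. Markov's inequality finishes the proof. □

Until the end of Sect. 4.6, $A$ is fixed and satisfies Lemma 4.3.

### 4.4 Diagram Bounds

A *diagram* is a loopless multigraph without isolated nodes, with edges colored by $[B]$, in which every node has a nonempty set of *owners* in $[N]$. A node with one owner is *private*, and the others are *shared*. We require that no edge join two private nodes with the same owner. A private node is *poor* if its edges carry at most $t$ colors.

Let $Y_\nu$ be a tensor with one index in $[n]$ for each node owned by $\nu$. The *value* of the diagram is
$$\sum_{(i_\gamma)\text{ distinct}}\ \prod_{\text{edges }\gamma\gamma'}\langle v_{i_\gamma\beta},v_{i_{\gamma'}\beta}\rangle\ \prod_{\nu\le N}Y_\nu\big((i_\gamma)_{\nu\text{ owns }\gamma}\big),$$
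where $\beta$ is the color of the edge.

**Lemma 4.4.** *There is $c>0$, depending only on $\alpha$, such that the following holds for large $d$. Every diagram with $e\ge1$ edges and $p$ poor nodes has absolute value at most*
$$(4eL)^{2e}\,n^{p/2}\,d^{-c(e^{1/3}+e/N^2)}\prod_\nu|Y_\nu| .$$

*Proof.* Put $\delta=(\ell-\alpha)/(4\ell)$, $\eta=d^{-\delta}$ and $\Delta=\lceil4\alpha/\delta\rceil$.

*Step 1: reductions.* There are at most $2e$ nodes. Assign each neuron to a uniformly random node and average. At a cost of $(2e)^{2e}$, we may thus assume that the indices $i_\gamma$ range freely over pairwise disjoint sets $S_\gamma$.

Call a node *pinned* if it is shared, poor, or of degree at least $\Delta$. Call it *free* otherwise. Let $h$ count the nodes of degree at least $\Delta$. Fix the pinned indices, and let $\theta_\nu$ be the norm of the resulting slice of $Y_\nu$. Summing over one pinned index at a time, Cauchy–Schwarz costs a factor $1$ for a shared node and $\sqrt n$ for a private one. Thus
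$$\sum_{\text{pinned indices}}\ \prod_\nu\theta_\nu\le n^{(p+h)/2}\prod_\nu|Y_\nu| .\tag{1}$$

For a free node $\gamma$ and $i\in S_\gamma$, let $\Phi_\gamma e_i$ be the tensor product of the vectors $v_{i\beta}$, with one factor, or *leg*, per incident edge. These legs carry at least $\ell$ colors. For any choice of $\ell$ legs whose colors form a set $T$ of size $\ell$, the map $\Phi_\gamma$ is an isometry followed by $K_T\otimes I$. In particular $\|\Phi_\gamma\|\le2L$.

Apply these maps to the slice of $Y_\nu$ to obtain a tensor $\psi_\nu$. The sum over free indices is the full contraction of the $\psi_\nu$ with one another and with unit vectors at the pinned ends of edges. No tensor is contracted with itself. We repeatedly use that the contraction of two tensors has norm at most the product of their norms.

*Step 2: edges with a pinned end.* Let there be $e_1$ such edges. An edge with two pinned ends contributes at most $L/\sqrt d\le\eta$. Suppose a free node has $f\ge1$ edges to pinned nodes. Contracting these legs leaves at least $\ell-f$ colors. The resulting map has norm at most
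$$(L/\sqrt d)^f\,L\sqrt{1+n/d^{\max(\ell-f,0)}}\le\eta^f .$$
Indeed, for $f\le\ell$ the left side is at most $2L^{\ell+1}\eta^{2\ell}$, and each further edge adds a factor $L/\sqrt d$. So the full contraction is at most
$$(2L)^{2e}\eta^{e_1}\prod_\nu\theta_\nu .\tag{2}$$

*Step 3: edges between free nodes.* These $e_2=e-e_1$ edges define a loopless multigraph on the owners. A *star* consists of an owner $\nu$ and an independent set $I$ of other owners. Suppose $k$ edges join $\nu$ to $I$, and put $\Psi=\psi_\nu\otimes\bigotimes_{\mu\in I}\psi_\mu$.

Contracting these $k$ edges gives a tensor of squared norm $\langle\Psi,\Pi\Psi\rangle$, where $\Pi$ swaps the two legs of each of the $k$ edges. It therefore suffices to bound $\|\Phi^\top\Pi\Phi\|$, where $\Phi$ is the tensor product of the maps $\Phi_\gamma$ over the $s$ free nodes of the star.

Free nodes have degree below $\Delta$. So we can greedily select at least $k/\Delta^3$ of the edges such that their ends in $I$ are pairwise at distance at least three in the graph on free nodes. Consider a selected edge $\gamma\gamma'$, with $\gamma'$ on the side of $I$. At each of its ends, choose $\ell$ legs of distinct colors, including the leg of this edge. Factor out the corresponding $K_T^\top$ for $\gamma$ from $\Phi^\top$, and the corresponding $K_{T'}$ for $\gamma'$ from $\Phi$.

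After the swap, these two maps share at least one leg. Since $S_\gamma\cap S_{\gamma'}=\emptyset$, their composition is a submatrix of an overlap operator, and has norm at most $\eta$. All legs involved belong to $\gamma'$ or its free neighbors, so different selected edges use disjoint legs. Hence
$$\|\Phi^\top\Pi\Phi\|\le(2L)^{2s}\eta^{k/\Delta^3}.$$
Stars with disjoint sets of owners can be contracted simultaneously. If they contain $k$ edges in total, the full contraction is at most
$$(2L)^{2e}\eta^{k/(2\Delta^3)}\prod_\nu\theta_\nu .\tag{3}$$

If $e_2>0$, take a maximal matching on the owners, with $M\le N/2$ edges. It gives disjoint stars with $k\ge M$. The unmatched owners form an independent set. So all $e_2$ edges are covered by $\binom{2M}2+2M\le3M^2$ stars, one of which has $k\ge e_2/(3M^2)$. We can therefore achieve
$$k\ge\max\big((e_2/3)^{1/3},\ e_2/N^2\big).$$

*Step 4: combination.* Take the geometric mean of (2) and (3), and apply (1). Since $e_1\ge h\Delta/2$, we have $n^{h/2}\eta^{e_1/4}\le1$. The remaining gain is $\eta^{e_1/4+k/(4\Delta^3)}$. One of $e_1,e_2$ is at least $e/2$, which gives the claim. □

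### 4.5 Wick Ordering

In Sects. 4.5 and 4.6, $x_1,\dots,x_n\in\mathbb R^B$ denote *independent* standard Gaussians. For a polynomial $f(x)$, define
$$\mathcal D=\frac12\sum_\beta\sum_{i\ne j}\langle v_{i\beta},v_{j\beta}\rangle\,\partial_{i\beta}\partial_{j\beta},\qquad Jf(z)=(e^{-\mathcal D}f)(\xi_1,\dots,\xi_n).$$
The mean of $f$ under a centered Gaussian with covariance $\Sigma$ is $\big(\exp(\frac12\sum\Sigma_{pq}\partial_p\partial_q)f\big)(0)$. Hence $\mathbb Ef(\xi)=\mathbb E(e^{\mathcal D}f)(x)$, and so $\mathbb EJf=\mathbb Ef$. If $f$ depends only on $x_i$, then $Jf=f(\xi_i)$.

On an $N$-fold tensor product of polynomials, let
$$\mathcal D_{\mu\nu}=\sum_\beta\sum_{i\ne j}\langle v_{i\beta},v_{j\beta}\rangle\,\partial^{(\mu)}_{i\beta}\partial^{(\nu)}_{j\beta},$$
where the superscript names the factor being differentiated. Let $\operatorname{mult}$ multiply the factors together. The Leibniz rule gives
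$$J\circ\operatorname{mult}=\operatorname{mult}\circ J^{\otimes N}\circ e^{-\sum_{\mu<\nu}\mathcal D_{\mu\nu}},\qquad\mathbb E_z\circ\operatorname{mult}\circ J^{\otimes N}=\mathbb E_x\circ\operatorname{mult}\circ\,e^{\sum_{\mu<\nu}\mathcal D_{\mu\nu}}.\tag{4}$$
The exponentials expand into sums over loopless multigraphs $\Gamma$ on $[N]$. We allow $f$ to depend on auxiliary random variables, and write
$$\Gamma(f)=\mathbb E\operatorname{mult}\Big(\prod_{\mu\nu\in\Gamma}\mathcal D_{\mu\nu}\Big)f^{\otimes N}.$$

Call a multi-index $k\in\mathbb N^B$ *poor* if it has between $1$ and $t$ nonzero entries.

**Definition 4.5 (Admissibility).** Let $u_1,\dots,u_n$ be i.i.d. auxiliary variables, and let $W_i=W(x_i,u_i)\in\mathbb R^M$ be polynomial in $x_i$. Let $q$ be affine in each of its $n$ vector arguments. Then $f=q(W_1,\dots,W_n)$ is *$(N_0,\Lambda)$-admissible* if $M\le\Lambda$, $\deg_xf\le\Lambda$, and:

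1. every coordinate $W^j$ of $W$ satisfies $\|\partial^kW^j\|_{N_0}\le\Lambda^{|k|+1}$ for all $k$;
2. every coordinate satisfies $|\mathbb E\,\partial^kW^j|\le\Lambda^{|k|}/n$ for all poor $k$;
3. $\big\||\nabla^sq(W_1,\dots,W_n)|\big\|_{N_0}\le\Lambda^{s+1}$ for all $s\ge0$.

**Lemma 4.6.** *For each $N_0\ge2$ there is $\varepsilon_0>0$ such that the following holds for $\Lambda=d^{\varepsilon_0}$ and large $d$. If $f$ is $(N_0,\Lambda)$-admissible and $\Gamma$ has $N\le N_0$ vertices and $e\ge1$ edges, then*
$$|\Gamma(f)|\le\Lambda^{-e}d^{-ce^{1/3}},$$
*where $c$ is the constant of Lemma 4.4.*

*Proof.* Constants in the exponents of $\Lambda$ will depend only on $N_0$. We may assume $e\le N\Lambda$, since otherwise $\Gamma(f)=0$.

Expand the operators $\mathcal D_{\mu\nu}$. Each edge chooses a color and distinct neurons at its two ends. Group the terms by the colors and by the equalities among the $2e$ neurons. There are at most $B^e(2e)^{2e}=\Lambda^{O(e)}$ groups. In each group, the equality classes will be the nodes of a diagram.

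Consider a node with neuron $i$. It differentiates factor $\nu$ in $x_i$ by a multi-index $k_\nu$. Let $\Sigma=\{\nu:k_\nu\ne0\}$. Give each factor its own copy $\omega_\nu$ of the argument $W_i$, so that the product is a function $Q(\omega_1,\dots,\omega_N)$ that is affine in each $\omega_\nu$.

Let $U$ denote a subset of $[N]$ together with a coordinate $U(\nu)\in[M]$ for each of its elements. Let $\partial_U$ be the corresponding derivative of $Q$, and define
$$\mathcal A_k=\sum_{U\supset\Sigma}\mathbb E\Big[\prod_{\nu\in U}\partial^{k_\nu}W^{U(\nu)}\Big]\partial_U,\qquad\mathcal A_0=\sum_U\mathbb E\Big[\prod_{\nu\in U}W^{U(\nu)}\Big]\partial_U .$$
Differentiating as prescribed and averaging over $(x_i,u_i)$ gives $(\mathcal A_kQ)(0)$. Averaging without derivatives gives $(\mathcal A_0Q)(0)$. Since $(I-\mathcal A_0)^{N+1}=0$, the operator $\mathcal A_0$ has inverse $\sum_{j\le N}(I-\mathcal A_0)^j$. Therefore
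$$(\mathcal A_kQ)(0)=\mathbb E\,(\mathcal A_0^{-1}\mathcal A_kQ)(W_i,\dots,W_i),\qquad\mathcal A_0^{-1}\mathcal A_k=\sum_{U\supset\Sigma}c_U\partial_U .$$
Condition 1 and Hölder's inequality give $|c_U|\le\Lambda^{\sum_\nu|k_\nu|+O(1)}$. If $U=\Sigma=\{\nu\}$, then $c_U=\mathbb E\,\partial^{k_\nu}W^{U(\nu)}$.

Apply this identity at every node, and fix one $U$ per node. There are $\Lambda^{O(e)}$ choices. Declare $U$ to be the set of owners of the node. For fixed $W_1,\dots,W_n$, the sum over neurons is now $\prod c_U$ times the value of a diagram. Its tensors are subtensors of $\nabla^{s_\nu}q(W_1,\dots,W_n)$, with $s_\nu\le2e$. No edge joins private nodes with the same owner, because $\Gamma$ is loopless.

By condition 2, the coefficient of each poor node carries a factor $1/n$. Lemma 4.4, condition 3 and Hölder's inequality now give
$$|\Gamma(f)|\le\Lambda^{O(e)}d^{-c(e^{1/3}+e/N_0^2)}.$$
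Choose $\varepsilon_0$ small enough. □

We need two consequences. Let $h_k$ be the orthonormal Hermite polynomials on $\mathbb R^B$. Define a Hilbert norm $\|\cdot\|_*$ in which the products $\prod_ih_{k_i}(x_i)$ are orthogonal and have norm $n^{\#\{i:\,k_i\text{ poor}\}}$.

**Corollary 4.7 (Boundedness).** *There is $\varepsilon_1>0$ such that, for large $d$, every polynomial $f(x)$ of degree at most $d^{\varepsilon_1}$ satisfies $\|Jf\|_2\le2\|f\|_*$.*

*Proof.* Let $\|f\|_*=1$ and $K=\deg f$. Take $W=(h_k/\|h_k\|_*)_{0<|k|\le K}$, so that $M\le(K+1)^B$. Then $f=q(W_1,\dots,W_n)$, where the squares of the coefficients of $q$ sum to one.

We have $\|\partial^jh_k\|_2\le K^{|j|/2}$, and $\mathbb E\,\partial^jh_k$ vanishes unless $j=k$. Orthogonality gives $\mathbb E|\nabla^sq|^2\le K^s$. Hence $f$ is $(2,\Lambda)$-admissible when $\varepsilon_1$ is small. By (4) and Lemma 4.6,
$$\mathbb E(Jf)^2\le\mathbb Ef^2+\sum_{e\ge1}\Lambda^{-e}\le2 .\qquad\square$$

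**Corollary 4.8 (Even Powers).** *There is $c_1>0$, depending only on $\alpha$, with the following property. Let $m$ be a fixed even integer, and let $f$ be $(3m,\Lambda)$-admissible with $\Lambda$ as in Lemma 4.6. Then $\mathbb E(J(f^m))_-=O(d^{-c_1m^{1/3}})$.*

*Proof.* In the first identity of (4), group the multigraphs by their sets of non-isolated vertices. This gives
$$J(f^m)=(Jf)^m+\sum_{j=2}^m\binom mj(Jf)^{m-j}Z_j,$$
where $Z_j$ is the part of the expansion of $J(f^j)$ without isolated vertices. Since $m$ is even, Young's inequality yields
$$J(f^m)\ge-C_m\sum_{j=2}^m|Z_j|^{m/j}.$$

Let $p$ be the least even integer that is at least $m/j$, and put $N=pj\in[m,3m]$. By the second identity of (4), $\mathbb EZ_j^p$ is a linear combination of values $\Gamma(f)$, where $\Gamma$ has $N$ vertices and none is isolated. So each $\Gamma$ has $e\ge N/2$ edges. The absolute values of the coefficients with $e$ edges sum to at most $N^{2e}$. By Lemma 4.6,
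$$\mathbb EZ_j^p\le\sum_{e\ge N/2}(N^2/\Lambda)^e\,d^{-ce^{1/3}}\le d^{-c(m/2)^{1/3}}.$$
Finally, $\mathbb E|Z_j|^{m/j}\le(\mathbb EZ_j^p)^{m/N}$, and $m/N\ge1/3$. □

### 4.6 Multiplier Decomposition

Fix an even $m$ with $c_1m^{1/3}\ge C_0+1$. Let $\varepsilon_2>0$ be sufficiently small in terms of $m$, $B$ and $\alpha$, and put
$$D=\lfloor d^{\varepsilon_2}\rfloor,\quad R=\lceil\log^2d\rceil,\quad\tau=(\log d)^{-3},\quad\sigma=e^{-\tau},\quad\chi(v)=\tanh(v/\tau).$$

We pass each sign $w_i$ through a smooth channel. Independently for each $i$, draw $V_i\in[-1,1]$ with density $(1+w_i\chi(v))/2$, and set $W_i=\chi(V_i)$. Then $\mathbb E[W_i\mid w_i]=\theta w_i$, where $\theta=1-\tau\tanh(1/\tau)$. Put $\kappa=\theta\sigma^2$ and $\rho=\kappa^R=1-o(1)$.

By convexity, any multilinear $q$ and any independent mean-zero $W_i\in[-1,1]$ satisfy
$$\|q(W)\|_p\le\|q\|_p,\tag{5}$$
where the right side is taken on the uniform cube. This also holds for vector-valued $q$.

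The next lemma adapts the decomposition into squares of Kothari and Lin [11] to higher powers.

**Lemma 4.9 (Decomposition).** *For every $\lambda:\{\pm1\}^n\to[0,1]$ there are multilinear polynomials $q_l=T_\sigma q_l^0$, with $\deg q_l^0\le D$ and $\|q_l^0\|_{3m}\le2$, such that*
$$\Big\|T_\rho\lambda-\sum_{l=0}^{R-1}T_{\kappa^{R-1-l}}\pi_l\Big\|_2,\qquad\text{where }\pi_l(w)=\mathbb E[q_l(W)^m\mid w],$$
*is negligible, uniformly in $\lambda$. Each $\pi_l$ has degree at most $mD$.*

*Proof.* Put $\lambda_0=\lambda$, and define
$$q_l^*=T_{\sigma^2}(\lambda_l^{1/m}),\qquad\lambda_{l+1}(w)=T_\kappa\lambda_l(w)-\mathbb E[q_l^*(W)^m\mid w].$$
Given $W$, draw independent signs $w_i'$ with means $\sigma^2W_i$. Then $T_\kappa\lambda_l(w)=\mathbb E[\lambda_l(w')\mid w]$ and $q_l^*(W)=\mathbb E[\lambda_l(w')^{1/m}\mid W]$.

Every random variable $S\in[0,1]$ satisfies
$$0\le\mathbb ES^m-(\mathbb ES)^m\le c_m:=\max_{0\le s\le1}(s-s^m)<1 .$$
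By scaling and induction, $0\le\lambda_l\le c_m^l$, so $\lambda_R$ is negligible. Unrolling the recursion proves the approximation with $q_l^*$ in place of $q_l$.

By (T5), some $q_l^0$ of degree at most $D$ approximates $T_\sigma(\lambda_l^{1/m})$ with negligible error in $L^{3m}$. By (5) and Hölder's inequality, $q_l(W)^m-q_l^*(W)^m$ is then negligible in $L^2$. Each monomial of $q_l^m$ involves at most $mD$ coordinates, which bounds the degree of $\pi_l$. □

We also use a simple approximation fact. Suppose a function on $\mathbb R^B$ is bounded by one, and its derivatives of each fixed order are bounded by powers of $\log d$. Then, for fixed $p$, it is within negligible Gaussian $L^p$ distance of a polynomial of degree at most $D$.

To see this, put $\Omega=D^{1/3}$. Convolve at scale $1/\Omega$ with a Schwartz kernel whose Fourier transform is supported in the unit ball and equals one near zero. All higher moments of the kernel vanish, so the uniform error is negligible. By Bernstein's inequality, the result has $j$-th directional derivatives at most $C\Omega^j$. Its Taylor remainder is at most $C(\Omega|x|)^D/D!$, whose $L^p$ norm is at most $(C'\Omega/\sqrt D)^D$.

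Let $\tilde\varphi$ be the Hermite truncation of $\varphi$ to degree $D$. By this fact, $\|\varphi-\tilde\varphi\|_2$ is negligible. For a multilinear $P$, write $P(\tilde\varphi)=P(\tilde\varphi(x_1),\dots,\tilde\varphi(x_n))$. Since $\tilde\varphi$ has norm at most one and has no constant or poor Hermite terms,
$$\|P(\tilde\varphi)\|_*\le\|P\|_2 .\tag{6}$$

**Lemma 4.10 (Atomic Transfer).** *Let $q,\pi$ be one of the pairs in Lemma 4.9, and let $\kappa'\in[0,1]$. Then, uniformly,*
$$\mathbb E\big(J[(T_{\kappa'}\pi)(\tilde\varphi)]\big)_-=O(d^{-C_0-1}).$$

*Proof.* Let $V(y,\cdot)$ be the quantile function of the density $(1+y\chi(v))/2$ on $[-1,1]$. For $u$ uniform in $[0,1]$, define
$$W(x,u)=\chi\big(V(\kappa'\varphi(x),u)\big),\qquad x\in\mathbb R^B .$$
With $V_0$ uniform in $[-1,1]$, every univariate polynomial $P$ satisfies
$$\mathbb E_uP(W(x,u))=\mathbb EP(\chi(V_0))+\kappa'\varphi(x)\,\mathbb E[P(\chi(V_0))\chi(V_0)].\tag{7}$$
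Since $\mathbb E\varphi=0$, the variable $W$ has the law of $\chi(V_0)$, and so has mean zero.

We have $\partial_yV=-\int_{-1}^V\chi\,\big/\,(1+y\chi(V))$, and the denominator is at least $1-\sup|\varphi|>0$. So the $x$-derivatives of $W$ of each fixed order are bounded by powers of $1/\tau$, uniformly in $u$. The approximation fact gives $\tilde W(x,u)$, of degree at most $D$ in $x$, such that $\epsilon=\|\tilde W-W\|_{3m}$ is negligible. Put $f=q(\tilde W(x_1,u_1),\dots,\tilde W(x_n,u_n))$.

*Admissibility of $f$.* Its degree is at most $D^2$, and (T6) gives condition 1. For poor $k$, (7) gives $\mathbb E[Wh_k]=0$. Thus $|\mathbb E\,\partial^k\tilde W|=\sqrt{k!}\,|\mathbb E[\tilde Wh_k]|\le D^{|k|/2}\epsilon$, which gives condition 2.

For condition 3, Parseval's identity for the product measure with mean $\sigma w$ gives
$$|\nabla^sq(w)|^2\le\Big(\frac D{1-\sigma^2}\Big)^s\,T_\sigma\big[(q^0)^2\big](w),\qquad w\in\{\pm1\}^n .$$
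For vectors $Y,Y'$ and a uniform sign $w$, we have $|Y'|\le\|Y+wY'\|_{3m}$. Together with (5), this gives $\|Y+\tilde WY'\|_{3m}\le(1+\epsilon)\|Y+wY'\|_{3m}$. Replacing one coordinate at a time, the norm in condition 3 is at most $2(1+\epsilon)^n(D/(1-\sigma^2))^{s/2}$.

So $f$ is $(3m,\Lambda)$-admissible for small $\varepsilon_2$. By Corollary 4.8 and convexity, the polynomial $f_1=\mathbb E_uf^m$ satisfies $\mathbb E(Jf_1)_-=O(d^{-C_0-1})$.

*Comparison with $f_0=(T_{\kappa'}\pi)(\tilde\varphi)$.* Let $\mathcal H$ be the space of univariate polynomials of degree at most $m$, with norm $\|P(\chi(V_0))\|_2$. Define two linear maps from $\mathcal H$ to polynomials on $\mathbb R^B$ with norm $\|\cdot\|_*$. The first is $G_1P=\mathbb E_uP(\tilde W)$. The second, $G_0P$, is the right side of (7) with $\tilde\varphi$ in place of $\varphi$. Then
$$f_1=G_1^{\otimes n}(q^m),\qquad f_0=G_0^{\otimes n}(q^m),$$
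and $q^m$ has norm at most $2^m$ in $\mathcal H^{\otimes n}$, by (5).

Bessel's inequality gives $\|G_0\|\le1$. The density of $\chi(V_0)$ is at least $\tau/2$ on $[-\frac12,\frac12]$, so a unit vector of $\mathcal H$ has coefficients $O(\tau^{-1/2})$. For one neuron, $\|\cdot\|_*\le n\|\cdot\|_2$. By (7), $\|G_1-G_0\|$ is therefore negligible, and so is
$$\|f_1-f_0\|_*\le2^m\big((1+\|G_1-G_0\|)^n-1\big).$$
Both polynomials have degree at most $mD^2$, so Corollary 4.7 finishes the proof. □

*Proof of Theorem 4.1.* Define
$$\mathcal J\lambda=J\big[(T_\rho\lambda)^{\le mD}(\tilde\varphi)\big].$$
Property (i) follows from $\mathbb EJf=\mathbb Ef$ and $\mathbb E\tilde\varphi=0$. Property (ii) follows from $\mathcal Jw_i=\rho\,\tilde\varphi(\xi_i)$.

For (iii), Lemma 4.9 shows that $(T_\rho\lambda)^{\le mD}$ is a sum of $R$ terms $T_{\kappa'}\pi_l$, plus a polynomial of degree at most $mD$ with negligible $L^2$ norm. By (6) and Corollary 4.7, the latter contributes negligibly. Lemma 4.10 bounds the rest by $O(Rd^{-C_0-1})=o(d^{-C_0})$. □

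### 4.7 The Lower Bound

*Proof of Theorem 2.2(b).* Let $s$ attain $\mathrm{err}_t(F)$. Choose $B$ and $\varphi$ by Lemma 4.2 for $f(x)=F(sx)$, with accuracy $\varepsilon/2$. Apply Theorem 4.1 with $C_0=\alpha(C+2)+2$. W.h.p., $|a_{i\beta}|/\sqrt b\to1$ uniformly, and $F(X)\subset[-d,d]^n$.

Let $\mathcal M$ have size at most $n^C$. Add the valid constraints $|y_i|\le d$. This does not increase the width and leaves $r\le n^C+2n$ inequalities. Put $h(w)=\max_{\mathcal M}\langle w,y\rangle$.

Take the input $\zeta(z)=sz/|z|$, padded with zeros, and put $y(z)=F(A\zeta(z))$. Choose a preimage of $(A\zeta(z),y(z))$ in the polyhedron, and let $b_j(z)\ge0$ be its slacks. As in Yannakakis's factorization theorem [29], linear programming duality gives multipliers $\lambda_j(w)\ge0$ such that
$$h(w)-\langle w,y(z)\rangle=\sum_{j\le r}\lambda_j(w)\,b_j(z)\qquad\text{for all }w,z .$$
Discard the multipliers that vanish identically, and rescale so that $\max_w\lambda_j(w)=1$. The left side is at most $2nd$, so $b_j(z)\le2nd$.

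For fixed $z$, apply $\mathcal J$ in the variable $w$ and evaluate at that same $z$:
$$\mathcal Jh(z)-\sum_i(\mathcal Jw_i)(z)\,y_i(z)\ge-2nd\sum_{j\le r}\big(\mathcal J\lambda_j(z)\big)_- .$$
Take expectations. Since $\|y_i\|_2=O(1)$ and $2ndr\,d^{-C_0}=o(1)$, Theorem 4.1 gives
$$\mathrm{wid}(\mathcal M)\ge\sum_i\mathbb E\big[\varphi(\xi_i)F(\langle a_i,\zeta(z)\rangle)\big]-o(n).\tag{8}$$
Finally, $\langle a_i,\zeta(z)\rangle=s\sum_\beta|a_{i\beta}|\,\xi_{i\beta}/|z|$ differs from $s\bar\xi_i$ by $o(1)$ in $L^2$, uniformly in $i$. Each term of (8) is thus at least $\mathrm{err}_t(F)-\varepsilon/2-o(1)$. □

## 5 Evaluations

This section evaluates the bounds analytically. We report no experiments.

### 5.1 ReLU Layers

Let $1<\alpha<2$ and $F(x)=x/2+|x|/2$. By homogeneity, $s=1$ is extremal. By symmetry, a best affine approximation of $|g|$ in $L^1$ is its median $m_0\approx0.6745$. With $\phi$ the Gaussian density,
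$$\mathrm{err}_1(F)=2\phi(m_0)-\phi(0)\approx0.2366 .$$
The quadratic Hermite projection gives $\mathrm{err}_2(F)\le\frac12\sqrt{1-3/\pi}<0.107$.

The Cartesian product of the triangle approximations contains $(0,y)$ whenever $0\le y_i\le|a_i|/2$. The convex hull has width at most $\mathbb E_w|A^\top w|$, by the contraction principle [13]. Table 1 collects the resulting bounds.

**Table 1.** Widths for *ReLU* with $1<\alpha<2$, w.h.p.

| Lifting | Width |
|---|---|
| Cartesian product | at least $(1/4-o(1))\,n\sqrt d$ |
| Best polyhedral lifting of polynomial size | $(0.2366\ldots+o(1))\,n$ |
| Semidefinite lifting of Sect. 3.3 | at most $0.107\,n$ |
| Convex hull | $O(\sqrt{nd})$ |

For other activations, the advantage of semidefinite lifting can exceed any given constant. If $F(x)=\min(x^2,K)$ and $K\to\infty$, then $\mathrm{err}_2(F)\to0$ while $\mathrm{err}_1(F)$ stays bounded away from zero.

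### 5.2 Box Inputs

When inputs range over a box, $X$ is a polytope. We then obtain the order of the optimum, but not its constant.

**Corollary 5.1.** *Replace the input ball by $[-d^{-1/2},d^{-1/2}]^d$, and let $F$ be Lipschitz and not affine. Theorem 2.2(a) remains valid. There is also $c'=c'(F,\alpha)>0$ such that, for each fixed $C$, w.h.p. every polyhedral lifting of size at most $n^C$ has width at least $c'n$.*

*Proof.* The box lies in the ball, which gives the upper bound. For the lower bound, use $\zeta(z)=\operatorname{sign}(z)/\sqrt d$ in the derivation of (8). Put $\varrho=\sqrt{2/\pi}$.

W.h.p. all entries of $A$ are $O(\log d)$. By the central limit theorem, $(\xi_i,\langle a_i,\zeta(z)\rangle)$ then converges in law, uniformly in $i$, to $(g,\varrho\bar g+\sqrt{1-\varrho^2}\,g')$, where $g'$ is an independent standard Gaussian. Second moments are bounded, so each term of (8) tends to $\mathbb E\varphi(g)f(\bar g)$, where
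$$f(x)=\mathbb EF\big(\varrho x+\sqrt{1-\varrho^2}\,g'\big).$$
The $j$-th Hermite coefficient of $f$ is $\varrho^j$ times that of $F$. A non-affine Lipschitz function is not a polynomial, so neither is $f$. Choose $\varphi$ by Lemma 4.2 for this $f$. □

## 6 Related Works

This section compares the results with earlier work and credits the ideas used.

### 6.1 DNN Verification

Multi-neuron methods [15, 16, 19, 27] construct particular polyhedra. Li and Hao select support triangles by an area heuristic. In our setting, Theorem 2.2 identifies a weighted area as the exact criterion, with polynomials in place of triangles.

Salman et al. [26] study the limits of single-neuron relaxations. Mao, Zhang and Vechev [17] prove worst-case incompleteness of multi-neuron relaxations on deeper networks. Raghunathan, Steinhardt and Liang [25] separate a semidefinite relaxation from the triangle relaxation on random networks. Our separation holds against every polyhedral lifting of polynomial size.

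### 6.2 Extended Formulations

Lower bounds for general formulations go back to Yannakakis [29], and were developed for constraint satisfaction in [4, 12, 14]. Brown-Cohen and Raghavendra [3] treat random instances by pseudo-calibration [1]. The closest polyhedral results in a Euclidean setting are Fawzi's Gaussian width bound for density matrices [7] and Ghosh's integrality gaps on the sphere [9].

Kothari and Lin [11] decompose noisy positive semidefinite functions into squares. Pelleriti and Pokutta [24] test factorizations against a truncated noise kernel under bounded independence. Lemma 4.9 and the test in Sect. 4.7 follow these ideas. Their methods also apply to semidefinite programs, so by Theorem 2.3 they cannot yield Theorem 2.2(b). The additional ingredient here is the almost-positivity of Wick ordering on high powers.

On random graphs of polynomial degree, O'Donnell and Schramm [22] show that linear programs can imitate spectral certificates. Our results show that this fails for dense Gaussian neurons.

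### 6.3 Gaussian Analysis

The duality between Gaussian $L^1$ approximation and moment matching is used by Diakonikolas, Kane, Pittas and Zarifis [5] for statistical query lower bounds. The correction in Lemma 4.2 is in the spirit of O'Donnell and Zhao [23]. The identities (4) belong to classical Wick calculus [10]. The principle that small tensor contractions force Gaussian behavior underlies the fourth moment theorem of Nualart and Peccati [20].

## 7 Conclusion

For Gaussian layers with $d^\alpha$ neurons, non-integer $\alpha>1$ and Euclidean inputs, we determined the least width of a polynomial-size polyhedral approximation up to $o(n)$. The answer is a single-neuron polynomial approximation error, and a lifting of linear size attains it. Improving the leading constant requires leaving the model, for example through semidefinite constraints.

Several questions remain open: the sharp constant for box inputs, the transitions at integer $\alpha$, polyhedra of superpolynomial size, and efficient certification of the error budget.

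## References

[1] B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra, and A. Potechin. 2016. A nearly tight sum-of-squares lower bound for the planted clique problem. In *FOCS*.

[2] A. Ben-Tal and A. Nemirovski. 2001. On polyhedral approximations of the second-order cone. *Math. Oper. Res.* 26, 2, 193–205.

[3] J. Brown-Cohen and P. Raghavendra. 2020. Extended formulation lower bounds for refuting random CSPs. In *SODA*. arXiv:1911.02911.

[4] S. O. Chan, J. R. Lee, P. Raghavendra, and D. Steurer. 2016. Approximate constraint satisfaction requires large LP relaxations. *J. ACM* 63, 4.

[5] I. Diakonikolas, D. Kane, T. Pittas, and N. Zarifis. 2021. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. In *COLT*.

[6] A. Eskenazis and P. Ivanisvili. 2020. Polynomial inequalities on the Hamming cube. *Probab. Theory Related Fields* 178. arXiv:1902.02406.

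[7] H. Fawzi. 2021. On polyhedral approximations of the positive semidefinite cone. *Math. Oper. Res.* 46, 4. arXiv:1811.09649.

[8] G. Freud. 1971. A certain inequality of Markov type. *Dokl. Akad. Nauk SSSR* 197.

[9] M. Ghosh. 2026. Random harmonics and LP integrality gaps for polynomial optimization on the sphere. arXiv:2611.08836.

[10] S. Janson. 1997. *Gaussian Hilbert Spaces*. Cambridge University Press.

[11] P. K. Kothari and A. D. Lin. 2026. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300.

[12] P. K. Kothari, R. Meka, and P. Raghavendra. 2017. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In *STOC*.

[13] M. Ledoux and M. Talagrand. 1991. *Probability in Banach Spaces*. Springer.

[14] J. R. Lee, P. Raghavendra, and D. Steurer. 2015. Lower bounds on the size of semidefinite programming relaxations. In *STOC*.

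[15] J. Li and C. Hao. 2025. Support Triangle Machine. *Proc. ACM Program. Lang.* 9, PLDI, Article 156.

[16] Z. Ma, J. Li, and G. Bai. 2024. ReLU hull approximation. *Proc. ACM Program. Lang.* 8, POPL, 2260–2287.

[17] Y. Mao, Y. Zhang, and M. Vechev. 2026. Expressiveness of multi-neuron convex relaxations in neural network certification. In *ICLR*. arXiv:2410.06816.

[18] M. Mendel and A. Naor. 2014. Nonlinear spectral calculus and super-expanders. *Publ. Math. IHÉS* 119, 1–95.

[19] M. N. Müller, G. Makarchuk, G. Singh, M. Püschel, and M. Vechev. 2022. PRIMA: general and precise neural network certification via scalable convex hull approximations. *Proc. ACM Program. Lang.* 6, POPL.

[20] D. Nualart and G. Peccati. 2005. Central limit theorems for sequences of multiple stochastic integrals. *Ann. Probab.* 33, 1, 177–193.

[21] R. O'Donnell. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

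[22] R. O'Donnell and T. Schramm. 2019. Sherali–Adams strikes back. In *CCC*.

[23] R. O'Donnell and Y. Zhao. 2018. On closeness to k-wise uniformity. In *APPROX/RANDOM*.

[24] N. Pelleriti and S. Pokutta. 2026. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578.

[25] A. Raghunathan, J. Steinhardt, and P. Liang. 2018. Semidefinite relaxations for certifying robustness to adversarial examples. In *NeurIPS*.

[26] H. Salman, G. Yang, H. Zhang, C.-J. Hsieh, and P. Zhang. 2019. A convex relaxation barrier to tight robustness verification of neural networks. In *NeurIPS*.

[27] G. Singh, R. Ganvir, M. Püschel, and M. Vechev. 2019. Beyond the single neuron convex barrier for neural network certification. In *NeurIPS*.

[28] J. A. Tropp. 2016. The expected norm of a sum of independent random matrices: an elementary approach. In *High Dimensional Probability VII*. Birkhäuser.

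[29] M. Yannakakis. 1991. Expressing combinatorial optimization problems by linear programs. *J. Comput. Syst. Sci.* 43, 3, 441–466.
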